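# One Adaptive Query Is Enough: Optimal Lower Bounds for Low Sensitivity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

There are two standard ways to estimate adaptively chosen low-sensitivity functions of $n$ i.i.d. records. Differential privacy handles about $n^2$ functions with a single sample. Sample splitting handles exponentially many, but consumes a new sample in every round of adaptivity.

We show that, at constant accuracy, nothing improves on these two options. For every fixed $r\ge2$ and $\varepsilon>0$, a mechanism holding $(1-\varepsilon)rn$ records fails on $O(n^2)$ low-sensitivity queries asked in $r$ rounds.

Our main result is that this barrier persists when the analyst knows no more about the distribution than the mechanism. For a public prior over records of polynomial length, $O(n^2)$ fixed queries followed by a *single* adaptive query defeat every mechanism. The analyst is deterministic and public, the mechanism is computationally unbounded, and no cryptographic assumption is used. With $r$ rounds and polynomially many queries, such an analyst also forces the mechanism to hold almost $rn$ records.

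## 1 Introduction

A function $f:X^n\to[0,1]$ of sensitivity $1/n$ is sharply concentrated on an i.i.d. sample, so one sample estimates the expectations of exponentially many such functions. This requires the functions to be fixed in advance. Adaptive data analysis asks what remains possible when they are chosen after seeing earlier estimates. Its central positive result comes from differential privacy.

**Theorem 1.1** ([DFH+15, BNS+16, DK22], informal). *For every constant $\alpha>0$, there is a mechanism that takes $n$ i.i.d. records and, with probability $0.99$, estimates the expectations of $\Omega(n^2)$ adaptively chosen functions of sensitivity $1/n$ to within $\alpha$.*

If the queries arrive in only $r$ rounds, one can instead split the data. Reserve $\lceil(1-\alpha/2)n\rceil$ records for each round, pad them to length $n$ with a fixed record, and evaluate that round's functions on the result. By McDiarmid's inequality, $k$ such answers are all $\alpha$-accurate except with probability $2ke^{-\alpha^2n/2}$.

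Nissim and Stemmer [NS17] used differential privacy to prove concentration for functions beyond the low-sensitivity class. They also showed that privacy need not protect a high-sensitivity function that is chosen adaptively. This leaves the question of what *any* method can guarantee under adaptivity. We study it for low-sensitivity functions, so our lower bounds also apply to the larger classes in [NS17].

### 1.1 Fingerprinting, Rounds, and Balanced Analysts

Following Hardt and Ullman [HU14], Steinke and Ullman [SU15] defeated every mechanism with $O(n^2)$ statistical queries, that is, averages of a bounded function of one record. Later work concerns the dependence on $\alpha$ and on the domain [NSS+18, LT25, GLL+26]. These attacks leave two reasons to hope for something better than Theorem 1.1.

First, they need many rounds. A round of $k$ statistical queries can be answered from $O(\log k)$ fresh records, so any such attack takes $\Omega(n/\log k)$ rounds. Thus they say nothing about an analyst who explores once and then asks a follow-up question.

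Second, their analyst chooses the distribution, and so already knows every answer. Elder [Eld16] proposed drawing the distribution from a public prior and hiding it from both parties. He gave an attack with $\tilde O(n^4)$ queries on mechanisms whose answers are functions of the posterior mean. Nissim, Stemmer and Tsfadia [NST23] call such an adversary *balanced*. They obtained a quadratic attack on efficient mechanisms, using public-key cryptography. They also proved that balanced attacks with the usual structure, in which the analyst knows the answer to its last query, cannot defeat unbounded mechanisms.

For the larger class of concentrated queries, Rapoport, Cohen and Stemmer [RCS25] proved a linear barrier. It applies to noise-addition mechanisms on correlated data.

### 1.2 Our Results

**Notation.** We write $f(\mathcal D^n)=\mathbb E_{Z\sim\mathcal D^n}[f(Z)]$. An answer to $f$ is *$\alpha$-accurate* if it is within $\alpha$ of $f(\mathcal D^n)$. Throughout, $r\ge2$ and $0<\varepsilon<1$ are fixed, asymptotic notation may depend on them, and $n$ is sufficiently large.

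We begin with the standard model, in which the analyst is informed about the distribution.

**Theorem 1.2 (part 1).** *There is an informed adversary that asks $O(n^2)$ queries of sensitivity $1/n$ in $r$ rounds, such that every mechanism holding at most $(1-\varepsilon)rn$ records gives, with probability at least $0.9$, an answer that is not $(\varepsilon/1300)$-accurate.*

Thus, for a small constant $\alpha$, the number of answerable queries is $\Theta(n^2)$ for every sample size from $n$ to $(1-1300\alpha)rn$. At sample size $(1-\alpha/2)rn+r$, splitting makes it exponential.

Our main result removes the analyst's knowledge.

**Theorem 1.2 (part 2).** *There is a constant $\alpha=\alpha(r,\varepsilon)>0$, a prior over distributions on records of $\mathrm{poly}(n)$ bits, and a deterministic balanced analyst with the following properties.*

1. *The analyst asks $O\big(n^2(n\log n)^{2r-4}\big)$ queries of sensitivity $1/n$ in $r$ rounds. The last round has one query.*
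2. *Every mechanism holding at most $(1-\varepsilon)rn$ records gives, with probability at least $0.9$, an answer that is not $\alpha$-accurate.*

For $r=2$, the records have $O(n^2\log n)$ bits, and the attack consists of $O(n^2)$ fixed queries and one adaptive query. This matches Theorem 1.1 up to a constant factor. Hence knowing the prior and the analyst, and facing just one adaptive query, gains the mechanism only a constant factor over differential privacy. This remains true when it holds $1.99n$ records.

The theorem has some limits. It treats constant accuracy, and its queries are not statistical queries. They have short descriptions, but we do not claim that they can be evaluated in polynomial time. We do not know whether the exponent in part 2 is optimal for $r\ge3$.

**Techniques.** We make the transcript worth almost $n$ additional records. The first round asks for secrets that are shared, with noise, so that almost $n$ records are needed to estimate them. Accurate answers must then inherit noise from almost $n$ of the mechanism's records. In the balanced attack, the noise in each record encodes that record's share of the next secret, and other members of the population hold keys for reading it. A fresh sample therefore obtains almost $2n$ shares, half of them from the transcript. The mechanism obtains nothing that it did not already have.

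Several ingredients come from earlier work. The correlation between accurate answers and sample noise is the fingerprinting principle [Tar03, BUV14, DSS+15]. Using leaked records to push fresh data past a decoding threshold follows Elder [Eld16], and resembles the revocation scheme of [NP00]. Embedding messages in fingerprints appears in [NWZ16]. Giving each reader a separate key is the idea behind pseudosignatures [CR90].

## 2 Preliminaries

### 2.1 The Adaptive Game

**Definition 2.1.** A function $f:X^n\to\mathbb R$ has *sensitivity* $\lambda$ if replacing one entry of its input changes its value by at most $\lambda$.

**Definition 2.2.** An *adversary* consists of a prior over distributions on a finite set $X$, and an analyst. A distribution $\mathcal D$ is drawn from the prior, and the mechanism receives i.i.d. records from $\mathcal D$. In each round the analyst sends a list of functions $f:X^n\to[0,1]$, and the mechanism returns one number for each. An *informed* analyst sees the random choices that produced $\mathcal D$. A *balanced* analyst sees only the answers.

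The mechanism may be randomized and computationally unbounded. It may depend on the prior and on the analyst's strategy.

### 2.2 Gaussian Vectors

**Claim 2.3.** *Let $\Gamma_1,\dots,\Gamma_k$ be independent standard Gaussian vectors, and let $E$ be a subspace. Let $b\in\{\pm1\}^k$ be determined by the projections of the $\Gamma_t$ onto $E$. Then*
$$\frac1k\sum_t b_t\Gamma_t=v+\zeta,$$
*where $v\in E$, and every coordinate of $\zeta$ satisfies $\mathbb E[\zeta_l^2]\le1/k$ and $\Pr[|\zeta_l|\ge x]\le2e^{-kx^2/2}$ for $x>0$.*

*The same holds if $E$ is random, contains a fixed subspace $E_0$, and is determined by the projections of the $\Gamma_t$ onto $E_0$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $E$, and condition on all the vectors $\Pi\Gamma_t$. This fixes $b$, and leaves the vectors $(I-\Pi)\Gamma_t$ independent with distribution $\mathcal N(0,I-\Pi)$. Hence $\zeta=\frac1k\sum_tb_t(I-\Pi)\Gamma_t$ has distribution $\mathcal N(0,(I-\Pi)/k)$. For a random $E$, first condition on the projections onto $E_0$, which fixes $E$. ∎

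### 2.3 Matrices for Secret Sharing

Call a matrix *$s$-tall* if it has at least $s$ more rows than columns.

**Claim 2.4.** *For every $\rho>0$ there are $\gamma\in(0,1)$ and a power of two $q\ge100$ such that the following holds for all large $N$ and all $s\ge\rho N$.*

1. *There is $G\in\mathbb R^{N\times N}$ with $\|G\|\le3\sqrt N$ such that every $s$-tall submatrix $A$ of $G$ or $G^\top$ satisfies $\|Ax\|\ge\gamma\sqrt N\|x\|$ for all $x$.*
2. *There is $F\in\mathbb F_q^{N\times N}$ such that every $s$-tall submatrix of $F$ or $F^\top$ has trivial kernel.*

Random matrices have these properties. The standard calculation is in Appendix A. We number the columns starting from $0$.

## 3 Lower Bounds via Noisy Secret Sharing

This section develops the tools for both parts of Theorem 1.2 and proves part 1. The distribution has $r$ levels of secrets, one for each round. The argument alternates between two steps.

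1. Given about $jn$ shares of level $j$, a low-sensitivity function can estimate the secrets of that level.
2. A mechanism that estimates these secrets must depend on about $jn$ records. Together with a fresh sample, those records supply about $(j+1)n$ shares of the next level.

At level $r$, the mechanism has too few shares to learn anything about the secret.

### 3.1 Definitions

**Parameters.** Let $s=\lfloor\varepsilon n/12\rfloor$ and $D_j=j(n-11s)$. Each attack specifies two positive integers $B=O(1)$ and $N=O(n)$ satisfying
$$N\ge400(r+1)Bn^2/s.\tag{1}$$
Take $G,F,\gamma,q$ from Claim 2.4. Fix a constant $M\ge1$ such that a standard Gaussian exceeds $M-1$ in absolute value with probability at most $s/(2N)$. Set
$$\kappa=\frac{s}{Bn},\qquad\Lambda=\frac{100M}{\gamma},\qquad h=\frac{\gamma}{40\Lambda}.$$

There are $N$ *users*, each with one record, and $\mathcal D$ is uniform over these records. The record of user $i$ contains $i$ and *shares* $Y_i^1,\dots,Y_i^r$. The domain $X$ consists of all strings in the format of a record. We write $U$ for the set of users in the mechanism's sample, so $|U|\le(1-\varepsilon)rn$.

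**Levels $j<r$.** For $(p,\xi)\in\mathbb R\times\mathbb R^{D_j}$, define
$$c_i(p,\xi)=\Lambda G_{i,0}\,p+n\sum_{l=1}^{D_j}G_{i,l}\,\xi_l,$$
and let $\mathrm{val}(p)$ be $(1+p)/2$ clipped to $[0,1]$.

The level has $k_j$ *blocks*, where $n\le k_j\le\mathrm{poly}(n)$. In block $t$, draw independent standard Gaussians $p_t\in\mathbb R$, $\xi_t\in\mathbb R^{D_j}$ and $w_{1,t},\dots,w_{N,t}\in\mathbb R$, and let
$$y_{i,t}=c_i(p_t,\xi_t)+w_{i,t}.$$
The share $Y_i^j$ lists the numbers $y_{i,t}$, rounded to integers and clipped to $[-n^3,n^3]$. A number $y$ *agrees with $(p,\xi)$ at $i$* if $|y-c_i(p,\xi)|\le M$. We omit $j$ from the notation when the level is clear.

**Level $r$.** For $(p,\xi)\in\mathbb F_q\times\mathbb F_q^{D_r}$, define
$$c_i(p,\xi)=F_{i,0}\,p+\sum_{l=1}^{D_r}F_{i,l}\,\xi_l.$$
Let $\mathrm{val}$ be a bijection from $\mathbb F_q$ to $\{0,1/q,\dots,(q-1)/q\}$. There is one block, with $(p_1,\xi_1)$ uniform and $Y_i^r=c_i(p_1,\xi_1)$. At this level, agreement means equality.

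A block is *regular* if the stored entries of all but at most $s$ users agree with $(p_t,\xi_t)$. With probability $1-o(1)$ all blocks are regular. Indeed, each $y_{i,t}$ has standard deviation $O(n^{3/2})$, so with probability $1-o(1)$ nothing is clipped. By the Chernoff bound, a given block has more than $s$ users with $|w_{i,t}|>M-1$ with probability at most $e^{-s/6}$.

**Claim 3.1.** *If $|K|\le D_r-s$, then $(Y_i^r)_{i\in K}$ is independent of the level-$r$ secret $p_1$. Conditioned on these shares, any given number is within $0.03$ of $\mathrm{val}(p_1)$ with probability at most $0.07$.*

*Proof.* By Claim 2.4, the submatrix of $F$ with rows $K$ and columns $1,\dots,D_r$ has full row rank. So the shares are uniform for every value of $p_1$. An interval of length $0.06$ contains at most $0.06q+1\le0.07q$ possible values. ∎

**Claim 3.2.** *Let $A$ be a set of at most $rn$ users. With probability at least $1-1/400$, a sample $Z\sim\mathcal D^n$ contains at least $n-s$ distinct users outside $A$.*

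*Proof.* The expected number of draws that land in $A$ or repeat an earlier draw is at most $(r+1)n^2/N\le s/400$. Apply Markov's inequality. ∎

### 3.2 Decoding with Low Sensitivity

A *report* for level $j$ is a pair $(i,Y)$, where $Y$ has the format of a level-$j$ share. It is *true* if $Y=Y_i^j$, and *false* otherwise. A *reading rule* consists of a fixed set $L_0$ of reports and, for every $z\in X$, a set $L(z)$ of at most $B$ reports. For $Z\in X^n$, let $L(Z)=L_0\cup\bigcup_{z\in Z}L(z)$.

Let $\mathrm{agr}_t(Z;p,\xi)$ count the users $i$ having a report $(i,Y)\in L(Z)$ whose $t$-th entry agrees with $(p,\xi)$ at $i$. In round $j$, the analyst chooses a reading rule and asks one query for each block $t$ of level $j$:
$$f_t(Z)=\frac1{Bn}\sup_{p,\xi}\;\mathrm{val}(p)\cdot\min\Big\{s,\ \max\big\{0,\ \mathrm{agr}_t(Z;p,\xi)-D_j-4s\big\}\Big\}.$$
Replacing one record changes every agreement count by at most $B$. Therefore $f_t$ has sensitivity $1/n$ on all of $X^n$. Its values lie in $[0,\kappa]$.

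Given the answer $a_t$, the analyst sets $b_t=1$ if $a_t\ge\kappa/2$, and $b_t=-1$ otherwise.

**Definition 3.3.** A reading rule for level $j$ is *reliable* if, with probability at least $0.99$ over $Z\sim\mathcal D^n$, the set $L(Z)$ contains true reports for at least $D_j+6s$ users and false reports for at most $2s$ users.

**Lemma 3.4 (Decoding).** *Suppose that the blocks of level $j$ are regular, the reading rule is reliable, and the answers in round $j$ are $(\kappa/100)$-accurate. Then for every $t$,*
$$|a_t/\kappa-\mathrm{val}(p_t)|\le0.03.\tag{2}$$
*If $j<r$, then also*
$$b_tp_t\ge|p_t|-0.12.\tag{3}$$

*Proof.* Fix $Z$ satisfying the condition in Definition 3.3. By regularity, $(p_t,\xi_t)$ has agreement at least $D_j+5s$. Hence $f_t(Z)\ge\kappa\cdot\mathrm{val}(p_t)$.

Now let $(p,\xi)$ have agreement greater than $D_j+4s$. From the users counted in this agreement, discard those with a false report and those whose true entry disagrees with $(p_t,\xi_t)$. A set $I$ of at least $D_j+1+s$ users remains. The submatrix with rows $I$ and columns $0,\dots,D_j$ is $s$-tall.

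If $j=r$, this forces $p=p_t$. If $j<r$, then $|c_i(p,\xi)-c_i(p_t,\xi_t)|\le2M$ for all $i\in I$, so Claim 2.4 gives
$$\gamma\sqrt N\cdot\Lambda|p-p_t|\le2M\sqrt N.$$
In both cases $\mathrm{val}(p)\le\mathrm{val}(p_t)+0.01$.

Thus $f_t(Z)/\kappa$ is within $0.01$ of $\mathrm{val}(p_t)$ with probability at least $0.99$. Both quantities lie in $[0,1]$, so $f_t(\mathcal D^n)/\kappa$ is within $0.02$ of $\mathrm{val}(p_t)$. This proves (2). By (2), $b_t$ is the sign of $p_t$ whenever $|p_t|>0.06$, which proves (3). ∎

### 3.3 Accurate Answers Depend on Many Users

A mechanism could try to protect most of its sample by letting only a few records influence its answers. The next lemma rules this out. We allow the noise to be a linear image of a larger Gaussian vector, as this is needed in Section 4.

**Lemma 3.5 (Dependence).** *Fix a level $j<r$ and write $k=k_j$. Suppose that $w_{i,t}=\langle\omega_i,g_t\rangle$, where $\omega_1,\dots,\omega_N$ are fixed orthonormal vectors and the vectors $\Gamma_t=(p_t,\xi_t,g_t)$ are independent standard Gaussians. Suppose that $b\in\{\pm1\}^k$ is determined by*

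- *the numbers $y_{i,t}$ for $i$ in a set $K$ and all $t$, and*
- *a fixed set of coordinates of the vectors $g_t$, called exposed.*

*The set $K$ may be random if it contains a fixed set $K_0$ and is determined by the $y_{i,t}$ with $i\in K_0$.*

*Then there is a random vector $\mu\in\mathbb R^N$, supported on $K$, with the following properties.*

1. *For $x>0$, each unexposed coordinate of $\frac1k\sum_tb_tg_t-\sum_i\mu_i\omega_i$ has absolute value at least $x$ with probability at most $2e^{-kx^2/2}$.*
2. *Except with probability $o(1)$, if (3) holds for all $t$, then more than $D_j-s$ users satisfy $|\mu_i|\ge h/N$.*

We call the users with $|\mu_i|\ge h/N$ *heavy*.

*Proof.* We have $y_{i,t}=\langle v_i,\Gamma_t\rangle$, where
$$v_i=(\Lambda G_{i,0},\ nG_{i,1},\dots,nG_{i,D_j},\ \omega_i).$$
Apply Claim 2.3 to the span of the $v_i$ with $i\in K$ and the exposed coordinate vectors. We get
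$$\frac1k\sum_tb_t\Gamma_t=\sum_{i\in K}\mu_iv_i+e+\zeta,\tag{4}$$
where $e$ is supported on the exposed coordinates. Set $\mu_i=0$ outside $K$. Item 1 follows immediately.

Let $G'$ consist of columns $1,\dots,D_j$ of $G$. The $\xi$-coordinates of (4) give
$$n\|G'^\top\mu\|\le\frac1k\sum_t\|\xi_t\|+\|\zeta_\xi\|,$$
where $\zeta_\xi$ is the corresponding part of $\zeta$. The right side has expectation at most $2\sqrt N$. Therefore, with probability $1-o(1)$,
$$\|G'^\top\mu\|\le h.\tag{5}$$

Since $k\ge n$ and $\mathbb E|p_t|=\sqrt{2/\pi}>0.79$, with probability $1-o(1)$ the average of the $|p_t|$ is at least $0.75$ and the $p$-coordinate of $\zeta$ is at most $0.1$. In that case, (3) and the $p$-coordinate of (4) imply
$$\Lambda\sum_i\mu_iG_{i,0}\ge0.75-0.12-0.1>\tfrac12.\tag{6}$$

Assume (5) and (6), and let $W$ be the set of heavy users. Write $\mu=\mu_W+\mu'$, where $\mu_W$ is the restriction of $\mu$ to $W$. Then $\|\mu'\|\le h/\sqrt N$. If $|W|\le D_j-s$, the columns of $G'^\top$ indexed by $W$ form an $s$-tall matrix, and so
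$$\gamma\sqrt N\|\mu_W\|\le\|G'^\top\mu_W\|\le h+3\sqrt N\|\mu'\|\le4h.$$
It follows that $\sqrt N\|\mu\|\le5h/\gamma$. The left side of (6) is then at most $3\Lambda\sqrt N\|\mu\|\le15\Lambda h/\gamma=3/8$, a contradiction. ∎

### 3.4 The Informed Analyst

*Proof of Theorem 1.2, part 1.* Let $B=1$, and let $N$ be the least integer satisfying (1). For large $n$ we have $\kappa/100\ge\varepsilon/1300$. Sample the levels independently, with
$$k_j=\big\lceil8(N/h)^2\ln(200rN/s)\big\rceil=O(n^2)\qquad(j<r).$$

The analyst maintains a set $A_j$ of users, starting with $A_1=\emptyset$. In round $j$, each record reports its own level-$j$ share, and $L_0$ consists of the true reports of the users in $A_j$. After round $j<r$, the analyst sets
$$A_{j+1}=\Big\{i:\ \Big|\frac1{k_j}\sum_tb_tw_{i,t}\Big|\ge\frac h{2N}\Big\}.$$
Let $K_j=U\cup A_j$. The mechanism sees level-$j$ shares only for users in $K_j$.

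Fix $j<r$. Condition on the sampled identities, the mechanism's coins, and all other levels. Then $K_j$ is determined by the level-$j$ shares of $U$, and the signs in round $j$ are determined by those of $K_j$. So Lemma 3.5 applies, with $\omega_i$ the standard basis vectors and no exposed coordinates.

Call user $i$ *noisy* at this level if
$$\Big|\frac1{k_j}\sum_tb_tw_{i,t}-\mu_i\Big|\ge\frac h{2N}.$$
The expected number of noisy users is at most $s/(100r)$. Hence, outside an event of probability $0.01+o(1)$, all blocks are regular, and every level $j<r$ has at most $s$ noisy users and satisfies item 2 of Lemma 3.5. Assume this from now on.

Every user in $A_{j+1}\setminus K_j$ is noisy. Thus for every $j\le r$,
$$|K_j|\le(1-\varepsilon)rn+(r-1)s\le D_r-s.\tag{7}$$

Suppose that all answers are $(\kappa/100)$-accurate. We show by induction that every reading rule is reliable. For round 1 this follows from Claim 3.2, since $n-s\ge D_1+6s$.

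If the rule of round $j<r$ is reliable, then Lemmas 3.4 and 3.5 give more than $D_j-s$ heavy users. Those that are not noisy belong to $A_{j+1}$, so $|A_{j+1}|\ge D_j-2s$. By (7) and Claim 3.2, with probability at least $0.99$ the next rule yields true reports for at least
$$(D_j-2s)+(n-s)\ge D_{j+1}+6s$$
users. It yields no false reports, so it is reliable.

Consequently the last answer satisfies (2). It remains to bound the probability that this happens together with (7). Condition on the sampled identities, the mechanism's coins, and the levels below $r$. The set $K_r$ is determined by the level-$r$ shares of its subset $U$, and the last answer is determined by the shares of $K_r$. Applying Claim 3.1 to each possible value of $K_r$ bounds the probability by $0.07$.

The mechanism therefore succeeds with probability at most $0.08+o(1)<0.1$. ∎

## 4 The Balanced Analyst

The informed analyst used its knowledge to identify the heavy users and to supply their next shares. We now have the fresh sample inside the query do both.

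For this, records must contain keys for reading the noise of other records. The mechanism receives some of these keys and can use them to forge reports. We limit the damage by giving every reader independent keys and by bounding the number of reports from each record.

### 4.1 The Prior

Set
$$m=\Big\lfloor\frac s{800r}\Big\rfloor,\qquad B=1+\Big\lceil\frac{100r^2n^2}{ms}\Big\rceil.$$
Let $\Delta$ be the least integer for which $N=m\Delta$ satisfies (1). Then $B,\Delta=O(1)$ and $\Delta\ge2B$. Partition the users into $m$ *groups* of size $\Delta$. A *channel* is an ordered pair $(a,i)$ of users in the same group, possibly equal. We call $a$ its *sender* and $i$ its *reader*.

Sample level $r$ first, followed by levels $r-1,\dots,1$. To sample level $j<r$, let $\ell$ be the bit length of a level-$(j+1)$ share, and set
$$\tau=\frac{h}{3N\sqrt{\Delta(\ell+1)}},\qquad k_j=\Big\lceil\frac8{\tau^2}\ln\frac{200r\Delta^2(\ell+1)N}{s}\Big\rceil.$$
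Let $u_a\in\{\pm1\}^{\ell+1}$ consist of $+1$ in coordinate $0$, followed by the bits of $Y_a^{j+1}$ written as signs. For every channel $(a,i)$ and block $t$, draw an independent standard Gaussian *key* $g_{a,i,t}\in\mathbb R^{\ell+1}$. Define
$$w_{a,t}=\frac1{\sqrt{\Delta(\ell+1)}}\sum_{i\text{ in the group of }a}\langle u_a,g_{a,i,t}\rangle.\tag{8}$$
Given the higher levels, these are independent standard Gaussians, as Section 3.1 requires.

In addition to its shares, the record of user $i$ contains the keys of all channels with reader $i$, for all levels and blocks. Each key coordinate is clipped to $[-n,n]$ and rounded to a multiple of that level's $\tau$. With probability $1-o(1)$, no key is clipped.

A level-$r$ share has $O(1)$ bits, so $k_{r-1}=O(n^2)$. For $j<r$, a level-$j$ share has $O(k_j\log n)$ bits, so $k_{j-1}=O(k_jn^2\log^2n)$. This gives the stated number of queries and records of polynomial length. For $r=2$, the length is $O(n^2\log n)$.

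### 4.2 The Reading Rule

In every round $L_0=\emptyset$, and every record reports its own share. In round 1 there are no other reports.

In round $j+1$, the record of user $i$ also examines each of its level-$j$ channels $(a,i)$. Using its stored keys $\tilde g_{a,i,t}$ and the signs from round $j$, it computes
$$\hat g=\frac1{k_j}\sum_tb_t\tilde g_{a,i,t}\in\mathbb R^{\ell+1}.$$
It *accepts* the channel if $|\hat g_0|\ge2\tau$. In that case it decodes the share with bits
$$\mathrm{sign}(\hat g_0\hat g_1),\ \dots,\ \mathrm{sign}(\hat g_0\hat g_\ell),$$
using a fixed default if these do not form a share. If the record accepts fewer than $B$ channels, it reports the decoded share for the sender of each one. Otherwise it reports only its own share.

Each record thus produces at most $B$ reports. The rule depends only on earlier answers, so the analyst is deterministic and balanced.

### 4.3 Analysis

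*Proof of Theorem 1.2, part 2.* Since $\kappa=\Omega(1)$, we can fix a constant $\alpha>0$ with $\alpha\le\kappa/100$ for all large $n$.

**What the mechanism sees.** Fix $j<r$. Condition on the sampled identities, the mechanism's coins, and the variables $p_t,\xi_t,g_{a,i,t}$ of all other levels. This fixes the vectors $u_a$ of level $j$. Let $g_t$ be the concatenation of the keys in block $t$ of that level. Then (8) has the form $w_{a,t}=\langle\omega_a,g_t\rangle$, where the $\omega_a$ are unit vectors with disjoint supports.

Under this conditioning, a user's shares above level $j$ are fixed, and its shares below level $j$ are determined by its own level-$j$ share. Hence the mechanism's sample, and with it the whole transcript, is determined by the $y_{i,t}$ with $i\in U$ and by the keys whose reader is in $U$. Lemma 3.5 applies with $K=U$ and with those keys exposed.

Let $\mu$ be the resulting vector, and put $\nu_a=\mu_a/\sqrt{\Delta(\ell+1)}$. Then $\nu_a=0$ for $a\notin U$, and $|\nu_a|\ge3\tau$ for heavy $a$.

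**Two kinds of bad groups.** Call a group *spoiled* at level $j$ if it has a channel $(a,i)$ with $i\notin U$ and
$$\Big\|\frac1{k_j}\sum_tb_tg_{a,i,t}-\nu_au_a\Big\|_\infty\ge\frac\tau2.$$
By item 1 of Lemma 3.5, the expected number of users in spoiled groups is at most
$$N\cdot\Delta^2(\ell+1)\cdot2e^{-k_j\tau^2/8}\le\frac s{100r}.$$

Call a group *crowded* if it contains at least $B$ users of $U$. By Markov's inequality, a given draw in the mechanism's sample shares its group with at least $B-1$ other draws with probability at most $rn/(m(B-1))$. So the expected number of users of $U$ in crowded groups is at most $r^2n^2/(m(B-1))\le s/100$.

Therefore, outside an event of probability $0.02+o(1)$, the following all hold.

- Every block is regular, and no key is clipped.
- At most $s$ users of $U$ lie in crowded groups.
- At each level $j<r$, at most $s$ users lie in spoiled groups, and item 2 of Lemma 3.5 holds.

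Fix such an outcome, and suppose that all answers are $\alpha$-accurate.

**Readers outside the sample.** Consider a reader $i\notin U$ in a group that is not spoiled at level $j$. Rounding adds an error of at most $\tau/2$, so each of its channels satisfies $\|\hat g-\nu_au_a\|_\infty<\tau$.

If the channel is accepted, then $|\nu_a|>\tau$. This implies that $a\in U$ and that every coordinate of $\hat g$ has the sign of the corresponding coordinate of $\nu_au_a$. The decoded share is then $Y_a^{j+1}$. Conversely, if $a$ is heavy, the channel is accepted.

Such a reader thus makes no false reports. If its group is also not crowded, it accepts fewer than $B$ channels, and so reports the true share of every heavy user in the group.

**Every reading rule is reliable.** For round 1 this follows from Claim 3.2. Suppose it holds for round $j<r$. By Lemmas 3.4 and 3.5, there are more than $D_j-s$ heavy users, all in $U$. At least $D_j-3s$ of them lie in groups that are neither spoiled nor crowded. Call these users *readable*.

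Draw $Z\sim\mathcal D^n$. Each of the following statements fails with probability at most $1/400$.

1. *All but at most $s$ readable users have a true report.* An uncrowded group has at least $\Delta/2$ members outside $U$. The sample misses all of them with probability at most $e^{-n/(2m)}\le2m/n$. The expected number of readable users without a true report is therefore at most $2rm\le s/400$.
2. *The sample contains at least $n-s$ distinct users outside $U$.* This is Claim 3.2.
3. *Records in $Z$ that belong to users of $U$ produce at most $s$ reports.* By (1), the expected number of these reports is at most $Brn^2/N\le s/400$.

When all three hold, the number of users with a true report is at least
$$(D_j-4s)+(n-s)=D_{j+1}+6s.$$
A false report either concerns a user in a spoiled group or comes from a reader in $U$. So at most $2s$ users have false reports, and the rule of round $j+1$ is reliable.

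**The last query.** By Lemma 3.4, the last answer satisfies (2). On the other hand, condition only on the sampled identities, the mechanism's coins, and the variables $p_t,\xi_t,g_{a,i,t}$ of the levels below $r$. The transcript is then determined by $(Y_i^r)_{i\in U}$. Since $|U|\le D_r-s$, Claim 3.1 shows that the last answer satisfies (2) with probability at most $0.07$.

The mechanism therefore succeeds with probability at most $0.09+o(1)<0.1$. ∎

The analyst never learns the answer to its last query, since the entire transcript is independent of the last secret. This is why the attack is consistent with the impossibility result of [NST23].

## A Matrices for Secret Sharing: Missing Details

*Proof of Claim 2.4.* Choose $\gamma$ with $\gamma^\rho\le1/100$, and let $G$ have independent standard Gaussian entries. Then $\|G\|\le3\sqrt N$ except with probability $e^{-N/2}$ [DS01].

Consider a submatrix $A$ of $G$ or $G^\top$ with $a$ rows and $b\le a-s$ columns. For a fixed unit vector $x$, the vector $Ax$ is standard Gaussian in $\mathbb R^a$, with density at most $(2\pi)^{-a/2}$. A ball of radius $R$ in $\mathbb R^a$ has volume at most $(2\pi eR^2/a)^{a/2}$. Using $(eN/a)^a\le e^N$, we obtain
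$$\Pr\big[\|Ax\|\le4\gamma\sqrt N\big]\le(4\gamma)^a(eN/a)^{a/2}\le7^N\gamma^a.$$
The unit sphere in $\mathbb R^b$ has a $\gamma$-net of size at most $(3/\gamma)^b$, and there are at most $2\cdot4^N$ submatrices. The probability that $\|Ax\|\le4\gamma\sqrt N$ for some $s$-tall submatrix and some point of its net is thus at most
$$2\cdot84^N\gamma^s\le2\cdot0.84^N.$$
For large $N$, some $G$ avoids both bad events. Approximating an arbitrary unit vector $x$ by a net point then gives
$$\|Ax\|\ge4\gamma\sqrt N-3\gamma\sqrt N=\gamma\sqrt N.$$

For item 2, take a power of two $q\ge100$ with $q^\rho\ge5$, and let $F$ be uniformly random. An $s$-tall submatrix with $a$ rows and $b$ columns annihilates some nonzero vector with probability at most $q^{b-a}\le q^{-s}\le5^{-N}$. A union bound over at most $2\cdot4^N$ submatrices completes the proof. ∎
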